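# The sample complexity of scale-free mean estimation in adaptive data analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A single sample is often used to answer many queries, each chosen after the earlier answers are seen. For $k$ bounded queries, about $\sqrt k$ observations are necessary and sufficient.

For real-valued queries, the natural requirement is that each mean be estimated within a fraction of the query's own unknown standard deviation. Known mechanisms that reuse data meet it at a multiplicative cost depending on the number $M$ of values a query can take. The best available bound is $\sqrt k\,\log^*M$, up to logarithmic factors.

This article shows that the cost of the range is unavoidable, and that it is additive. The sample complexity is of order $\min\{k,\sqrt k+\log^*M\}$. The bounds match up to constants, except when $k/\log k\le\log^*M\le k^{1+o(1)}$, where they differ by a factor $O(\log k)$. With no restriction on the range, the sample complexity is $(1+o(1))k$.

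**Key words and phrases:** adaptive data analysis, mean estimation, unknown variance, outlyingness, sample complexity, Ramsey theory.

**Running title:** Scale-free adaptive mean estimation.

## 1 Introduction

It has long been known that choosing an analysis after looking at the data invalidates the usual error bounds (see, e.g., Freedman (1983)). The classical remedy is to spend fresh data on every analysis.

Dwork et al. (2015a) showed that much less data can suffice. If the answers are suitably randomized, about $\sqrt k$ observations support $k$ adaptively chosen bounded queries. Hardt and Ullman (2014) and Steinke and Ullman (2015) (SU15) proved lower bounds, and the latter showed that this rate is optimal. In these results the error is measured against a known bound on the query. Losses, waiting times and gradients usually come with no useful bound, and their scale may change greatly from one query to the next.

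Let $P$ be a distribution on a finite set $\mathcal X$. A *query* is a function $q:\mathcal X\to\mathbb R$, with mean $\mu(q)$ and standard deviation $\sigma(q)$ under $P$. A *mechanism* holds $n$ independent observations from $P$. In round $t=1,\dots,k$ it receives a query $q_t$ from an *analyst* and returns a number $a_t$. Four properties are desirable.

**(i) Scale-free accuracy.** The error $|a_t-\mu(q_t)|$ is at most $\alpha\sigma(q_t)$, although neither the location nor the scale of $q_t$ is known.

**(ii) Validity under adaptivity.** Accuracy holds even when $q_t$ depends on $a_1,\dots,a_{t-1}$. The analyst may know $P$, be randomized, and have unlimited computing power.

**Definition 1.1** Let $k\ge2$, $2\le M\le\infty$, $\alpha\in(0,1]$ and $\beta\in(0,1/4]$. A mechanism is *accurate* if, for every $P$ and every analyst whose queries each take at most $M$ distinct values,
$$
\Pr\big(|a_t-\mu(q_t)|\le\alpha\,\sigma(q_t)\text{ for all }t\le k\big)\ge1-\beta .
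$$
The *sample complexity* $n^*=n^*(k,M,\alpha,\beta)$ is the least $n\ge1$ for which an accurate mechanism exists on every finite $\mathcal X$.

**(iii) Economy.** The sample size is of order $\sqrt k$, as it is for bounded queries.

**(iv) Computability.** The mechanism evaluates queries only on its sample and uses polynomially many arithmetic operations.

Throughout, $\log$ has base 2, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most 1. We write $\ell=\log^*M$, with $\ell=\infty$ when $M=\infty$.

Feldman and Steinke (2017) (FS17) achieved (i), (ii) and (iv), and achieved (iii) up to a factor that grows with $k$ and $M$. They observed that their algorithm needs a finite range. Does the problem itself need one? If so, must every query pay for it?

The answers are yes and no, respectively. For fixed $\alpha$ and $\beta$ we show that
$$
n^*\asymp\min\{k,\ \sqrt k+\ell\},\tag{1}
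$$
apart from a factor $O(\log k)$ in a window around $\ell=k$. Thus all four properties hold together even when $M$ is a tower of height $\sqrt k$. On the other hand, when $M=\infty$ no mechanism can answer more queries than it has observations.

Section 2 reviews the existing mechanisms. Section 3 introduces a cascade that repeatedly reduces the outlyingness of a pilot estimate. Section 4 analyzes the cascade and proves the lower bound. Section 5 contains concluding remarks.

## 2 Mechanisms for adaptive mean estimation

There are three main approaches. In this section $\alpha$ and $\beta$ are fixed.

**(I) Sample splitting.** Apply the median-of-means estimator to $O(\log k)$ fresh observations for each query. This is scale-free and allows $M=\infty$, but it uses $O(k\log k)$ observations.

**(II) Noise addition.** Perturb the empirical mean. For queries with values in $[-1,1]$, this gives constant additive error with $\widetilde O(\sqrt k)$ observations (Dwork et al. (2015a), Bassily et al. (2016)). Dagan and Kur (2022) removed the logarithmic factors in $k$ by using bounded noise. Feldman and Steinke (2018) calibrated the noise to the empirical variance, and Blanc (2023) obtained related guarantees by subsampling. These error bounds retain a term proportional to the known bound on the query, so (i) fails.

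**(III) Stable median.** FS17 release a differentially private approximate median of block means, using $O(\sqrt k\log(kM))$ observations. They note that the algorithm of Bun et al. (2015) improves the dependence on $M$ to $2^{O(\ell)}$. Substituting the later algorithm of Cohen et al. (2023) gives $\widetilde O(\sqrt k\,\ell)$. A private median needs $\Omega(\ell)$ observations (Bun et al. (2015)), so a further substitution cannot remove the factor $\ell$.

Table 1 summarizes the comparison.

| mechanism | scale-free | allows $M=\infty$ | sample size |
|---|---|---|---|
| Sample splitting | Yes | Yes | $O(k\log k)$ |
| Noise addition | No | Bounded queries only | $O(\sqrt k)$ |
| Stable median | Yes | No | $\widetilde O(\sqrt k\cdot\ell)$ |
| Theorem 4.1(a) | Yes | No | $O(\sqrt k+\ell)$ |
| Theorem 4.1(b) | Yes | Yes | $k+O(\sqrt k)$ |

*Table 1: Mechanisms for $k$ adaptively chosen mean queries.*

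**Remarks 2.1**

(i) The best published lower bound that we know for this problem is the $\Omega(\sqrt k)$ bound of SU15, which does not grow with $M$. Cohen et al. (2026) prove a nearly linear lower bound for deterministic mechanisms.

(ii) Lower bounds for private medians do not apply directly, because an accurate mechanism need not be private. The mechanism below allows some of its observations to be heavily overfitted.

## 3 An outlyingness-reducing cascade

Following the terminology of Stahel (1981) and Donoho (1982), define the *outlyingness* of a number $c$ with respect to a query $q$ by
$$
O(c,q)=|c-\mu(q)|/\sigma(q),
$$
where $0/0=0$. Chebyshev's inequality gives
$$
P\{x:\ O(q(x),q)>W\}\le W^{-2}.\tag{2}
$$
To make an observation very outlying, an analyst must therefore confine it to a set of very small probability, which requires learning a great deal about it. An overfitted observation still supplies a rough location, and a less overfitted group of observations can improve on it.

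**Definition 3.1** A *refiner* holds an i.i.d. sample and receives $k$ adaptively chosen pairs $(q_t,c_t)$. Here $q_t$ is any query and $c_t\in\mathbb R$ is a *pilot*. It returns a number $a_t$ in each round. It is a $(K\to K')$-refiner with failure probability $\delta$ if, for every $P$ and every analyst,
$$
\Pr\big(O(c_t,q_t)\le K\text{ and }O(a_t,q_t)>K'\text{ for some }t\big)\le\delta .
$$

Refiners with independent samples can be chained, the output of one serving as the pilot of the next. Their failure probabilities add, since each refiner may regard all the others as part of its analyst.

**Votes.** Fix a group of $m\ge10$ observations $X_1,\dots,X_m$. For a function $\varphi$ on $\mathcal X$, let $y$ be a most frequent value among $\varphi(X_1),\dots,\varphi(X_m)$, and let $N$ be its multiplicity. A *vote* on $\varphi$ returns $y$ with probability $\sin^2\omega(N)$, and otherwise returns a special symbol $\bot$, where
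$$
\omega(N)=\frac\pi2\min\Big\{1,\ \max\Big\{0,\ \frac{5N}m-3\Big\}\Big\}.
$$
The value $y$ is never returned if $N\le3m/5$ and is always returned if $N\ge4m/5$.

A *double vote* on $\psi:\mathcal X\to[-\infty,\infty)$ consists of votes on $\lfloor\psi\rfloor$ and $\lfloor\psi+1/2\rfloor$, where $\lfloor-\infty\rfloor=-\infty$. It *succeeds* if either vote returns a finite value, and the first such value is then used. It has two properties.

**(V1)** Success yields an interval of length 1 containing more than $3m/5$ of the values $\psi(X_i)$.

**(V2)** Success is certain if at least $4m/5$ of these values lie in a real interval of length less than $1/2$.

Property (V2) holds because such an interval lies within a cell of one of the two grids. Testing for stability before release, and the use of two shifted grids, are due to Dwork and Lei (2009); see also Smith and Thakurta (2013).

**A stage.** A stage has a group of $m$ observations and a parameter $K\ge2$. On input $(q,c)$ it proceeds as follows.

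1. Hold a double vote on $\log|q-c|$. If it does not succeed, return $c$. Otherwise it yields $\rho>0$ such that $\rho/2\le|q(X_i)-c|\le\rho$ for more than $3m/5$ observations.
2. Set $j_-=0$, $j_+=\lceil\log K\rceil$ and $a=c$.
3. While $j_+>j_-+1$, put $j=\lfloor(j_-+j_+)/2\rfloor$ and hold a double vote on $2^jq/\rho$.
   - If it succeeds, it yields an interval of length $2^{-j}\rho$ for the values of $q$. Let $a$ be the midpoint of that interval, and set $j_-=j$.
   - Otherwise set $j_+=j$.
4. Return $a$.

Each query takes at most $v(K)=2+2\lceil\log\lceil\log K\rceil\rceil$ votes.

**The cascade.** Put
$$
z_0=8,\qquad z_{i+1}=2^{z_i/2},\qquad K_i=2^{z_i^2},\qquad m_i=\lceil16\sqrt k\,2^{-i}\rceil+10 .
$$
Given $K$, let $\nu$ be the least index with $K_\nu\ge K$. The cascade passes the pilot through stages $i=\nu-1,\dots,0$, in that order. Stage $i$ has its own $m_i$ observations and parameter $K_{i+1}$.

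## 4 Main results

The only outside result that we need, beyond elementary inequalities, is the following.

**Lemma 4.0** [SU15] There are absolute constants $\tau\in(0,1)$ and $c_0>0$ with the following property. For every $k$ there is a finite $\mathcal X$ on which at least $c_0\sqrt k$ observations are needed to answer $k$ adaptively chosen queries $q:\mathcal X\to[-1,1]$, all within $\tau$ of their means, with probability at least $3/4$.

We first bound what the votes reveal about a single observation.

**Lemma 4.1** Suppose a procedure accesses a group of $m\ge10$ observations only through at most $T$ adaptively chosen votes, and then names a set $B\subseteq\mathcal X$ with $P(B)\le\eta$. Then, for each $i$,
$$
\Pr(X_i\in B)\le\sqrt\eta\,\exp(32T/m^2).
$$

**Proof:** Condition on the procedure's own randomness and on all $X_j$ with $j\ne i$.

Consider a vote on $\varphi$. Let $y'$ be a most frequent value among the $\varphi(X_j)$, $j\ne i$, and let $N'$ be its multiplicity. Then $N\in\{N',N'+1\}$. If $N>3m/5$, the value $y$ occurs more than $3m/5-1\ge m/2$ times among the other observations, so $y=y'$.

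Whatever $X_i$ is, the outcome therefore has one of two laws $p_0,p_1$ on $\{y',\bot\}$, where $p_e(y')=\sin^2\omega(N'+e)$. Put $\bar p=(p_0+p_1)/2$. For $e=0,1$,
$$
\sum\frac{p_e^2}{\bar p}
=1+\sum\frac{(p_0-p_1)^2}{2(p_0+p_1)}
\le1+\sum(\sqrt{p_0}-\sqrt{p_1})^2
\le1+\frac{64}{m^2}.\tag{3}
$$
The last step holds because $\sqrt{p_0}$ and $\sqrt{p_1}$ are unit vectors at an angle of at most $5\pi/(2m)\le8/m$.

Let $Q_x$ be the law of the whole sequence $\xi$ of outcomes when $X_i=x$. Let $\bar Q$ be its law when every outcome is drawn from the corresponding $\bar p$. The law $\bar Q$ does not depend on $x$. Applying (3) from the last vote backwards gives
$$
\sum_\xi Q_x(\xi)^2/\bar Q(\xi)\le\exp(64T/m^2).
$$
By the Cauchy–Schwarz inequality,
$$
\sum_{x,\xi}P(x)Q_x(\xi)\mathbf 1\{x\in B(\xi)\}
\le\Big(\sum_{x,\xi}P(x)\frac{Q_x(\xi)^2}{\bar Q(\xi)}\Big)^{1/2}
\Big(\sum_\xi\bar Q(\xi)P(B(\xi))\Big)^{1/2},
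$$
which is at most $\sqrt\eta\exp(32T/m^2)$. ∎

**Lemma 4.2** For every $W\ge1$, a stage with $m$ observations and parameter $K$ is a $(K\to9W)$-refiner with failure probability at most
$$
\frac5W\exp\big(32k\,v(K)/m^2\big).
$$

**Proof:** Consider an input $(q,c)$ with $O(c,q)\le K$, and write $\mu,\sigma$ for $\mu(q),\sigma(q)$. Call $X_i$ *central* if $|q(X_i)-\mu|\le W\sigma$. We first show that the output is within $9W\sigma$ of $\mu$ whenever at least $4m/5$ observations are central. In that case every set of more than $3m/5$ observations contains a central one.

If $|c-\mu|>9W\sigma$, the central observations satisfy
$$
\tfrac89|c-\mu|\le|q(X_i)-c|\le\tfrac{10}9|c-\mu| .
$$
Since $\log(5/4)<1/2$, the double vote in step 1 succeeds by (V2). Hence, if step 1 returns $c$, then $|c-\mu|\le9W\sigma$.

Suppose instead that step 1 yields $\rho$. Some central observation has $\rho/2\le|q(X_i)-c|\le\rho$. It follows that $|c-\mu|\le\rho+W\sigma$ and that $\rho\le2(K+W)\sigma\le4KW\sigma$. Thus, after step 2,
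$$
|a-\mu|\le2^{-j_-}\rho+W\sigma,\qquad 2^{-j_+}\rho\le4W\sigma .\tag{4}
$$

Step 3 preserves (4). On success, the interval given by (V1) contains a central value, which gives the first inequality for the new $j_-$. On failure, (V2) implies $2W\sigma\ge2^{-j}\rho/2$, which gives the second for the new $j_+$. At termination $j_+=j_-+1$, so $|a-\mu|\le9W\sigma$.

Now consider the whole interaction. If the stage fails, let $t$ be the first round in which it does, and put
$$
B=\{x:\ O(q_t(x),q_t)>W\}.
$$
Otherwise put $B=\emptyset$. This set is determined by $P$, the analyst's randomness and the outcomes of at most $k\,v(K)$ votes. By (2), $P(B)\le W^{-2}$.

On failure, more than $m/5$ observations lie in $B$. The failure probability is therefore at most $(5/m)\sum_i\Pr(X_i\in B)$, and Lemma 4.1 completes the proof. ∎

**Corollary 4.1** The cascade is a $(K\to K_0)$-refiner with failure probability at most $1/100$. It uses at most $32\sqrt k+11\log^*K$ observations.

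**Proof:** We have $\log K_{i+1}=2^{z_i}$, so $v(K_{i+1})\le4z_i$. Also $z_i\ge2\cdot4^i$ for all $i$. By Lemma 4.2 with $W=K_i/9$, stage $i$ is a $(K_{i+1}\to K_i)$-refiner with failure probability at most
$$
45\cdot2^{-z_i^2}\exp(4^iz_i/2)\le45\cdot2^{-z_i^2/2}.
$$
These bounds sum to less than $1/100$.

Since $z_0/4=2$ and $z_{i+1}/4\ge2^{z_i/4}$, we have $\nu\le\log^*K$. Summing the $m_i$ gives the sample size. ∎

The next lemma raises the confidence. Blanc (2023) uses a direct product argument for the same purpose.

**Lemma 4.3** Suppose a mechanism or refiner has failure probability at most $\delta$, and has finitely many possible answers at each step. Run an odd number $G$ of independent copies on the same inputs, and return the median answer. The resulting failure probability is at most $(4\delta)^{G/2}$.

**Proof:** Fix $P$. For a history $\xi$ of one copy's inputs and answers, let $V(\xi)$ be the supremum, over the analyst's continuations, of the conditional probability that this copy fails.

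At the start $V\le\delta$, and after round $k$ it is the indicator of failure. For any next input, the conditional expectation of the new value of $V$ is at most its current value.

The inputs depend on the copies only through their earlier answers. Hence, given the joint history, the copies are independent, and each has its conditional law given its own history. For every set $\Gamma$ of copies, $\prod_{g\in\Gamma}V(\xi_g)$ is therefore a supermartingale. So the probability that all copies in $\Gamma$ fail is at most $\delta^{|\Gamma|}$.

The median fails only if more than half of the copies do. A union bound over at most $2^G$ sets finishes the proof. ∎

**Lemma 4.4** There is a $(K_0\to\alpha)$-refiner with failure probability at most $1/100$ that uses $O(\sqrt k/\alpha^2)$ observations.

**Proof:** Let $J=\lceil\log(K_0/\alpha)\rceil$. We chain steps $j=1,\dots,J$.

Step $j$ treats a block of $4^j$ observations as one draw from $P^{4^j}$, and replaces $q$ by its block average. This average has mean $\mu(q)$ and standard deviation $2^{-j}\sigma(q)$. A $(2K_0\to K_0)$-refiner for block averages thus reduces the error from $2^{-(j-1)}K_0\sigma(q)$ to $2^{-j}K_0\sigma(q)$.

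For this refiner use the median of $G_j=2(J-j)+3$ cascades. By Corollary 4.1 and Lemma 4.3, the total failure probability is at most $\sum_j5^{-G_j}<1/100$. The number of observations is $O(\sqrt k\sum_j4^jG_j)=O(4^J\sqrt k)$. ∎

We can now state the upper bound.

**Theorem 4.1**

(a) For finite $M$ and an absolute constant $C$,
$$
n^*\le C\Big(\frac{\sqrt k}{\alpha^2}+\ell\Big)\log\frac1\beta .
$$

(b) For all $M\le\infty$, we have $n^*\le k+C_{\alpha,\beta}\sqrt k$, where $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$.

**Proof:** (a) Reserve one observation $X_0$, and use $c_t=q_t(X_0)$ as the pilot in every round. Pass it through the cascade with $K=10M^{k/2}$, and then through the refiner of Lemma 4.4.

Condition on all other observations and on all coins. Then $q_t$ is determined by $c_1,\dots,c_{t-1}$, and each pilot has at most $M$ possible values given its predecessors. As $X_0$ varies, at most $1+M+\dots+M^{k-1}\le M^k$ queries can arise. By (2), the probability that $O(c_t,q_t)>K$ for some $t$ is at most $M^k/K^2=1/100$.

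The mechanism therefore fails with probability at most $3/100$. Since $\log^*K\le\ell+\log^*k+O(1)$, it uses $O(\sqrt k/\alpha^2+\ell)$ observations. Now apply Lemma 4.3 with $G=O(\log(1/\beta))$.

(b) Use a fresh observation for each pilot. By (2), all $k$ pilots have outlyingness at most $K=\sqrt{2k/\beta}$, except with probability $\beta/2$. Corollary 4.1 and Lemmas 4.3 and 4.4 give a $(K\to\alpha)$-refiner with failure probability $\beta/2$ that uses at most $C_{\alpha,\beta}\sqrt k$ observations. ∎

**Remarks 4.1**

(i) Taking $M=|\mathcal X|$ shows that, for fixed $\alpha$ and $\beta$, arbitrary real queries on a given domain can be answered with $O(\sqrt k+\log^*|\mathcal X|)$ observations.

(ii) Several devices above are known.

- Counting the possible queries is the description-length argument of Dwork et al. (2015b).
- Selecting one failing round is the monitor argument of Bassily et al. (2016).
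- Block averages are used as in FS17.
- Lemma 4.1 combines accounting for one observation at a time (Bu et al. (2020)) with a Rényi change of measure (Esposito et al. (2021)).

We turn to the lower bound. It needs a version of Ramsey's theorem in which the larger elements of a tuple range over much larger sets than the smaller ones. The proof is the end-homogeneous sequence argument of Erdős and Rado (1952), with the unused elements retained.

**Lemma 4.5** Let $r_0\ge4$ be an integer, let $r_{h+1}=2^{2^{2^{r_h}}}$, and let $1\le j\le H+1$. Color the $j$-subsets of an ordered set of size $r_{H+1}$ with at most $r_0$ colors. Then there are elements $u_1<\dots<u_{3r_H}$ such that all the sets
$$
\{u_{e_1},\dots,u_{e_j}\},\qquad e_1>\dots>e_j,\qquad e_i\le3r_{H-i+1}\ \ (1\le i\le j),\tag{5}
$$
have the same color.

**Proof:** We use induction on $j$. The case $j=1$ is the pigeonhole principle.

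Let $j\ge2$ and $r=r_H$. Start with the whole set as a reservoir. For $i=1,\dots,r$, remove its least element and call it $w_i$. Then classify each remaining $z$ by the colors of $A\cup\{z\}$, where $A$ runs over the $(j-1)$-subsets of $\{w_1,\dots,w_i\}$ containing $w_i$. Keep only a largest class.

At most $2^r$ sets $A$ are considered in all. The final reservoir thus has at least $r_{H+1}/r_0^{2^r}-r\ge3r$ elements.

If $z>\max A$ is one of the $w_i$ or lies in the final reservoir, the color of $A\cup\{z\}$ depends only on $A$. This defines a coloring of the $(j-1)$-subsets of $\{w_1,\dots,w_r\}$. The induction hypothesis, with $H-1$ in place of $H$, gives $u_1,\dots,u_{3r_{H-1}}$. Extend this sequence to length $3r_H$ with elements of the final reservoir.

The color of a set in (5) is now the induced color of its $j-1$ smallest elements, which is constant. ∎

**Theorem 4.2** Let $n\ge1$ and $F\ge2$ be integers, and suppose that
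$$
k>n\lceil\log_F(n+1)\rceil\qquad\text{and}\qquad\ell>16Fn .
$$
Then there is a finite $\mathcal X$ with the following property. For every mechanism with $n$ observations, there are a distribution $P$ and an analyst, whose queries take nonnegative integer values less than $M$, such that
$$
\Pr\big(|a_t-\mu(q_t)|\le10\sigma(q_t)+1\text{ for all }t\le k\big)<0.1 .
$$

**Proof:** Call an answer *acceptable* if it satisfies the displayed inequality. Each acceptable answer will let the analyst confine one observation to a small set. Once such a set is small enough, the analyst assigns it the value zero, which has a negligible effect on the variance.

*Step 1: parameters.* Put
$$
k_0=n\lceil\log_F(n+1)\rceil+1,\qquad b=100k_0,\qquad r_0=(2b(n+1))^{n+1},\qquad H_0=(F+3)n+2 .
$$
Define $r_h$ as in Lemma 4.5, and let $R=r_{H_0+2}$. Only the first $k_0\le k$ rounds are used.

Since $k_0\le(n+1)^2$, we have $\log r_0\le2^{n+5}$, and hence $\log^*r_0\le n+4$. Therefore
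$$
\log^*R\le3(H_0+2)+n+4=3Fn+10n+16\le16Fn ,
$$
so $R<M$.

*Step 2: hiding values outside the sample.* Let $I$ be a sufficiently large finite set of indices, depending only on $n$ and $F$. Let $\mathcal X=I\times\mathbb Z_R^{k_0}$. Draw independent uniform keys $\kappa_i\in\mathbb Z_R^{k_0}$, and let $P$ be uniform on $\{(i,\kappa_i):i\in I\}$. It suffices to prove the bound on average over the keys. The *mass* of a subset of $I$ is the fraction of $I$ that it contains.

To assign values $Y_t(i)\in\{0,\dots,R-1\}$ to the indices in round $t$, the analyst computes $C_t(i)=Y_t(i)+\kappa_{i,t}\bmod R$ and asks
$$
q_t(i,\kappa)=\big(C_t(i)-\kappa_t\big)\bmod R .
$$
For indices outside the sample, the ciphertexts $C_t(i)$ are independent and uniform, whatever the values are. Given the past and the sample, the law of the answer thus depends only on the values assigned to the sample indices.

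*Step 3: the analyst.* The analyst maintains a *height* $H$, initially $H_0$, and a partition of $I$ into three kinds of sets:

- *suspect* sets $B_1,\dots,B_p$, with $p\le n$, listed in nonincreasing order of an integer *level*;
- *discarded* sets;
- a *pool*, denoted $B_{n+1}$.

Initially all indices are in the pool. Indices that have not been discarded are *active*.

In each round, put $L=r_{H+1}$. The analyst picks $u_1<\dots<u_{3r_H}$ in $\{1,\dots,L\}$, in a way specified in Step 5, and then proceeds as follows.

1. For $j\in\{1,\dots,p\}\cup\{n+1\}$, give each index in $B_j$ an independent uniform *label* from
$$
\Lambda_j=\{r_{H-j-1}+1,\dots,r_{H-j}\}.
$$
An index with label $\lambda$ has *depth* $u_{2\lambda}$.
2. Draw $\theta$ uniformly from $\{0,\dots,b^L-1\}$. Give an index of depth $d$ the value $b^{L-d}\lfloor\theta/b^{L-d}\rfloor$, which retains the first $d$ base-$b$ digits of $\theta$. Give discarded indices the value 0.
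3. On receiving the answer $a$, let $D$ be the largest $d\in\{0,\dots,L\}$ with $|a-\theta|\le b^{L-d}$, or 0 if there is none. *Accuse* the label $\lambda\le r_{H-1}$ for which $u_{2\lambda-1}\le D<u_{2\lambda+1}$.
4. Suppose $\lambda\in\Lambda_j$, and call $j$ the *position* of the accusation. The indices with label $\lambda$ become a suspect set of level $H-j$. The rest of $B_j$ goes to, or stays in, the pool. Reorder the suspect sets by level.
5. While some suspect set $B_j$ has level at least $H-Fj$, discard $B_1,\dots,B_j$, replace $H$ by $H-Fj-2$, and renumber the remaining suspect sets.

If no label in use is accused, or if the total number of suspect and discarded sets would exceed $n$, the analyst gives up and asks $q\equiv0$ thereafter.

The height falls by at most $F+2$ per discarded set, so $H\ge n+2$ throughout. By rule 5, at the start of each round,
$$
\operatorname{level}(B_j)<H-Fj\quad(j\le p),\qquad\text{and every discarded set has level at least }H+2 .\tag{6}
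$$

Call a round *successful* if all of the following hold:

- the active sample indices receive distinct labels;
- for each $j$, every label in $\Lambda_j$ is carried by a set of mass at most $4/r_{H-j}$;
- the accused label is that of a sample index.

Let $\mathcal G_t$ be the event that the $n$ sample indices are distinct and all rounds before $t$ are successful. On $\mathcal G_t$, every suspect or discarded set contains exactly one sample index, and a set of level $h$ has mass at most $4/r_h$.

*Step 4: not all $k_0$ rounds can be successful.* Suppose $\mathcal G_{k_0+1}$ occurs, and follow one sample index. Its first accusation, if any, is at position $n+1$.

Suppose it is accused at position $j$ and height $H$, and next at position $j'$ and height $H'\le H$. Between the two accusations its set has level $H-j$. So (6) gives $H-j<H'-Fj'$, whence $j'<j/F$.

Each sample index is therefore accused at most $\lceil\log_F(n+1)\rceil$ times. This allows at most $k_0-1$ accusations in all, a contradiction. Hence $\mathcal G_{k_0+1}$ is impossible.

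*Step 5: the choice of depths.* The analyst's *record* consists of the labels, ciphertexts, and values of $\theta$ and $D$ from earlier rounds. Condition on the record and on $\mathcal G_t$. If $\mathcal G_t$ has conditional probability zero, the depths may be chosen arbitrarily.

The number $s$ of active sample indices is $n$ minus the number of discarded sets. For an $s$-subset $U$ of $\{1,\dots,L\}$, consider the following experiment.

- Draw the sample, including its keys, and the mechanism's state from their conditional law.
- For $j\le p$, give the $j$th largest depth in $U$ to the sample index in $B_j$. Give the other depths, in uniformly random order, to the sample indices in the pool.
- Draw $\theta$ and form the values of the sample indices by rule 2. Encrypt them, use uniform ciphertexts elsewhere, obtain an answer, and compute $D$.

Let $f(U,w)$ be the probability that $D<w$ in this experiment. It does not depend on the sequence $(u_e)$.

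Put $\varepsilon=1/(b(n+1))$. Color each $(s+1)$-subset $A$ of $\{1,\dots,L\}$ by the vector
$$
\big(\lfloor f(A\setminus\{w\},w)/\varepsilon\rfloor\big)_{w\in A},
$$
listed in increasing order of $w$. There are at most $(1/\varepsilon+1)^{n+1}\le r_0$ colors. The analyst takes the sequence $(u_e)$ given by Lemma 4.5.

*Step 6: an acceptable answer almost always makes the round successful.* Keep the conditioning of Step 5.

Since $|\Lambda_j|\ge r_{H-j}/2$, two active sample indices share a label with probability at most $n^2/r_0\le1/b$. By Hoeffding's inequality, the mass condition fails with probability at most $1/b$ when $I$ is large enough.

Next, by (6), the discarded mass is at most $4n/r_{H+2}\le b^{-2L}$. Every active value is within $b^{L-u_2}$ of $\theta$. Thus
$$
E_P(q_t-\theta)^2\le b^{2(L-u_2)}+1\le2b^{2(L-u_2)} .
$$
Both $|\mu(q_t)-\theta|$ and $\sigma(q_t)$ are therefore at most $\sqrt2\,b^{L-u_2}$. An acceptable answer satisfies
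$$
|a-\theta|\le(11\sqrt2+1)\,b^{L-u_2}\le b^{L-u_2+1},
$$
and so has $D\ge u_2-1\ge u_1$.

For an upper bound on $D$, put $\bar u=u_{2r_{H-1}+1}$. The mechanism's input depends on $\theta$ only through its first $\bar u-1$ digits. Given those digits, $\theta$ is uniform on $b^{L-\bar u+1}$ consecutive integers. At most $3b^{L-\bar u}$ of them lie within $b^{L-\bar u}$ of any given $a$. Hence $\Pr(D\ge\bar u)\le3/b$.

It remains to bound the probability of accusing a label that no sample index carries. Condition further on the active sample indices having distinct labels, with set of depths $U$. This event has the same probability for every sample consistent with $\mathcal G_t$. Hence $D$ is distributed as in the experiment for $U$.

The labels in $\{1,\dots,r_{H-1}\}$ carried by no sample index form at most $n+1$ runs of consecutive integers. A label in the run $\lambda,\dots,\lambda'$ is accused exactly when $w\le D<w'$, where $w=u_{2\lambda-1}$ and $w'=u_{2\lambda'+1}$.

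Both $U\cup\{w\}$ and $U\cup\{w'\}$ have the form (5). Indeed, the largest element of either set has subscript at most $2r_{H-1}+1$. For $i\ge2$, its $i$th largest element is at most the $(i-1)$th largest element of $U$, whose subscript is at most $2r_{H-i+1}$.

The two sets therefore have the same color. No element of $U$ lies between $w$ and $w'$, so $w$ and $w'$ have the same rank in their respective sets. Consequently
$$
\Pr(w\le D<w')=f(U,w')-f(U,w)\le\varepsilon .
$$
The sum over all runs is at most $1/b$.

Adding these bounds, the conditional probability of an acceptable answer in an unsuccessful round is at most $6/b$.

*Step 7: conclusion.* For large $I$, the sample indices are distinct except with probability $1/b$. If they are distinct, Step 4 shows that there is a first unsuccessful round among the first $k_0$. By Step 6, the probability that all answers are acceptable is at most $(6k_0+1)/b<0.1$. ∎

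**Corollary 4.2** Fix $\alpha$ and $\beta$, and let $M\ge M_0$, an absolute constant.

(a) If $\ell\le k/\log k$, then $n^*=\Theta(\sqrt k+\ell)$.

(b) If $\ell\ge k^{1+\gamma}$ for a fixed $\gamma>0$, then $n^*=\Theta(k)$.

(c) If $\ell\ge16k^2$, and in particular if $M=\infty$, then $k\le n^*\le k+O(\sqrt k)$.

(d) In all cases, $n^*$ is within a factor $O(\log k)$ of $\min\{k,\sqrt k+\ell\}$.

**Proof:** The upper bounds are Theorem 4.1.

We first show that $n^*=\Omega(\sqrt k)$. Round a $[-1,1]$-valued query towards zero to a multiple of $\tau/2$, and average it over blocks of $\lceil4/\tau^2\rceil$ observations. The resulting query takes at most a constant number $M_0$ of values. Its standard deviation is at most $\tau/2$, and its mean is within $\tau/2$ of the original mean. Lemma 4.0 therefore gives $\lceil4/\tau^2\rceil\,n^*\ge c_0\sqrt k$.

Next, Theorem 4.2 implies that, for every integer $F\ge2$,
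$$
n^*\ge\min\Big\{\frac{\ell}{16F},\ \frac{k}{\lceil\log_Fk\rceil}\Big\}.
$$
Indeed, any smaller $n$ has $n+1\le k$ and satisfies both hypotheses of that theorem. Take $F=2$ for (a) and (d), $F=\lceil k^\gamma\rceil$ for (b), and $F=k$ for (c). ∎

**Remarks 4.2**

(i) FS17 also state their result for arbitrary $[-1,1]$-valued queries, with error $\alpha\sigma(q)+\zeta$. Our bounds hold in that formulation with $\ell=\log^*(1/\zeta)+O(1)$, for $\zeta$ below an absolute constant. For the upper bound, round to multiples of $\zeta/2$. For the lower bound, divide the queries of Theorem 4.2 by $\lfloor1/\zeta\rfloor$. In particular, no mechanism with $n<k$ can take $\zeta=0$ on all domains.

(ii) Encrypting the queries and neutralizing accused indices follow Hardt and Ullman (2014) and SU15. Values sharing a random prefix appear in Bun et al. (2015). Homogenizing an algorithm by Ramsey's theorem follows Alon et al. (2019).

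(iii) The additional difficulty here is that neutralizing a set inflates the variance, and with it the permitted error, unless the set is tiny compared with the range. The levels and Lemma 4.5 overcome this at a cost of $O(F)$ exponentials per observation.

## 5 Concluding remarks

**Additive versus multiplicative cost.** Composing private medians protects every observation equally and pays for the range in every round. The cascade spends a constant number of observations on each exponential in the range. Those observations may be overfitted, but they remain useful for all $k$ rounds.

**The role of the standard deviation.** The upper bound rests on (2): moving a set of nonnegligible probability far away also enlarges the permitted error. Quantiles do not react in this way. Theorem 4.1 therefore makes no claim about the stronger interquartile guarantee of FS17.

**Computability.** A vote requires only rounding the values on one group and finding the most frequent result. Each stage holds $O(\sqrt{\log K})$ votes per query, where $K$ is the parameter of its cascade. The mechanism of Theorem 4.1(a) thus uses a number of real operations polynomial in $n$, $k$ and $\log M$, counting floors and elementary functions as single operations. The constants are very large, and we have not tried to reduce them.

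**Open problems.** We have not determined the exact order of $n^*$ when $k/\log k\le\ell\le k^{1+o(1)}$, so (1) is proved there only up to a factor $O(\log k)$. We also do not claim that the dependence on $\alpha$ and $\beta$ is optimal; see Gribelyuk et al. (2026) for the dependence on $\alpha$ for bounded queries. Vector-valued queries with unknown covariance remain to be studied.
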